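# Near-optimal budget allocation over the entire run of tabu search and other selection-based searches on random landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When tabu search (TS) is driven by a stochastic simulation, the budget must be divided among the iterations as well as among the solutions. The existing optimality theory for TS treats one iteration, with known means and a large budget. We study the probability that a finite budget fails to reproduce the entire noiseless run, for any search that proceeds by selecting the best member of a set. The noise is normal with known variances. The objective is drawn from a regular prior, such as an arbitrary random field plus independent Laplace terms. We assume that the budget is at least a multiple, determined by the prior and the noise level, of the number of evaluated solutions. We then give one sequential policy whose failure probability is within an absolute constant factor of the Bayes optimum. The policy uses neither the prior nor the future of the search. The guarantee holds even against policies that may spend the whole budget again on every solution, so the entire run is about as expensive as its closest comparison. Gaussian priors are covered with an additive error and a logarithmic factor in the budget condition. For $T$ iterations of TS with bounded symmetric neighborhoods and bounded conditional prior densities, a budget of order $T^2$ suffices. In an example this order is necessary, while a constant budget per iteration requires order $T^3$.

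*Keywords:* tabu search; metaheuristics; simulation optimization; computing budget allocation; Bayesian ranking and selection.

## 1. Introduction

Tabu search (Glover, 1986) uses the objective function only to make selections. It picks the best admissible neighbor, and it checks whether a neighbor improves on the best-known solution. In simulation optimization these selections rest on noisy observations. A single wrong selection changes the later neighborhoods and tabu lists, so the search may continue along a different path.

Yu, Lahrichi and Matta (2023) separate the resulting allocation problem into two levels: how much to spend on each iteration, and how to divide that amount among the solutions. They study the second level and derive a large-budget allocation, TSOCBA, for the probability of one correct move. They leave open the first level and the performance at finite budgets. They also suggest that other metaheuristics should benefit from allocations fitted to their mechanisms.

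The full problem is difficult for three reasons. The later neighborhoods depend on decisions that have not yet been made. Solutions reappear, so the iterations share information. Finally, a policy cannot know whether a harder decision lies ahead.

This article solves the full problem up to an absolute constant, for random objectives that satisfy a regularity condition and budgets above an explicit threshold. The criterion is the probability of a false run, meaning that at least one move differs from that of the noiseless search. The noise is normal with known variances throughout. There are three contributions.

1. **The optimal performance.** Let $H$ be the largest ratio of variance to squared gap among the comparisons of the noiseless run. With budget $n$, the smallest probability of a false run is of the order of $P(H>n)$ (Theorems 1 and 2). The constants do not depend on the search, its length or the neighborhood size. For Gaussian priors, the statement has an additive error that can be made small.

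2. **One policy for all selection-based searches.** A simple policy attains this order while answering each selection as it arises. With $n$ replications in total, it is within a constant factor of the best policy that knows the prior, can revise its decisions, and has $n$ replications for *each* solution (Theorem 3). The result applies to TS with aspiration and revisits, to simulated annealing, and to rank-based population methods.

3. **Consequences for TS.** With bounded symmetric neighborhoods and bounded conditional prior densities, order $T^2$ replications reproduce $T$ iterations. In an example, every policy needs this order, and policies with a constant budget per iteration need order $T^3$ (Proposition 1). With a mean budget of only $b$ per iteration, the policy still performs an exact TS run on an objective with errors of order $1/b$ (Proposition 2).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 gives the policy and the main theorems. Section 5 applies them to TS, and Section 6 concludes. The longer proofs are in the appendices.

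## 2. Literature review

Ranking and selection (R&S) concerns a single selection. Chen et al. (2000) and Glynn and Juneja (2004) optimize a static allocation for fixed means. If the means are fixed but unknown, no policy matches that allocation on all instances, and a logarithmic loss in the error exponent can be unavoidable (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). Elimination procedures (Even-Dar et al., 2006) need a budget equal to a *sum* of inverse squared gaps, up to logarithmic factors. Balagopalan et al. (2026) convert such fixed-confidence guarantees into fixed-budget guarantees at a further logarithmic cost. We show that, on average over a regular prior, the sum can be replaced by its largest term and the logarithms can be removed.

In the Bayesian formulation, the optimal policy solves a dynamic program that is usually approximated (Frazier et al., 2008; Peng et al., 2018). The closest results to ours are those of Atsidakou et al. (2022), who bound the Bayesian error probability of one selection, and Komiyama et al. (2024), who determine its asymptotic Bayesian simple regret. The observation that near ties govern Bayesian performance is present in these works. Their subject is one fixed set of alternatives, whereas we treat an arbitrary adaptive sequence of overlapping sets.

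Allocation rules have been designed separately for evolutionary algorithms (Schmidt et al., 2006), the cross-entropy method (He et al., 2010), particle swarms (Zhang et al., 2016), simulated annealing (Ball et al., 2018) and TS (Yu et al., 2023). These rules address one iteration at a time. Nguyen et al. (2020) analyze noisy local search under convexity-type conditions on a graph, and de Bruin et al. (2026) study sampling strategies within local search for scheduling. We know of no published finite-budget guarantee relative to the optimal policy for the entire run of a general search.

Several of our tools are standard. Intersections of successive confidence intervals go back to work on confidence sequences (Darling and Robbins, 1967). The shape of our confidence radius follows Lai (1988) and Audibert and Bubeck (2009). The use of a random component in the objective to control small gaps comes from smoothed analysis (Spielman and Teng, 2004), particularly the winner gaps and adaptive precision of Beier and Vöcking (2006). The main new steps are the two counting arguments in Appendices B and D, whose constants are independent of the search.

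## 3. Problem formulation

We minimize $y(x)$ over a finite set $\Theta$. The vector $y\in\mathbb R^\Theta$, called the landscape, is drawn from a prior density $f$. We write $P_y$ for probability conditional on $y$, and $e_x$ for the coordinate vector of $x$.

**Assumption 1.** *Given $y$, all replications $Y_j(x)$ are independent, and $Y_j(x)\sim\mathcal N(y(x),\sigma_x^2)$ with known $\sigma_x>0$.*

### 3.1. Tabu search and selection-based searches

**Definition 1.** *A query is a nonempty set $S\subseteq\Theta$ with known offsets $o(x)$, $x\in S$. Its correct answer is the minimizer of $y(x)+o(x)$ over $S$, with ties broken by a fixed order. A selection-based search makes a bounded number of queries. Each query, and the decision to stop, is a function of the earlier answers. The noiseless run $r(y)$ is the sequence of answers obtained when all answers are correct.*

Let $M$ bound the number of distinct solutions occurring in the queries, for every sequence of answers.

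Consider TS as formulated by Yu et al. (2023), with current solution $x$, neighborhood $\mathbb N(x)$ and best-known solution $x_0$. One iteration consists of at most two queries, both with zero offsets.

1. Select the best member $g$ of $\mathbb N(x)\cup\{x_0\}$. If $g\ne x_0$, then $g$ becomes both the current and the best-known solution, even if it is tabu.
2. If $g=x_0$, select the best non-tabu neighbor and move to it.

These are the Best-Improving and Best-Holding scenarios of that paper. The tabu rule may be any function of the past states that leaves a non-tabu neighbor. The answers and the states $(x,x_0)$ determine each other, so the run is correct exactly when every move is correct. For $T$ iterations with at most $k$ neighbors each, we can take $M=kT+1$.

Offsets allow frequency penalties in TS. They also express the Metropolis rule, which compares $y(x')+\tau\ln U$ with $y(x)$ at temperature $\tau$, for a uniform random number $U$. Tournaments and rankings are sequences of selections. Randomized searches are included by conditioning on their internal random numbers, which are independent of $y$ and of the noise.

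### 3.2. The budget allocation problem

A policy chooses solutions to simulate, adaptively and possibly at random, and finally reports a run $\hat r$. It may use the prior, simulate any solution, and postpone all answers until sampling ends. Its probability of a false run is

$$
\mathrm{PFR}=P(\hat r\ne r(y)),
$$

where the probability includes the draw of $y$. The problem is to minimize PFR using at most $n$ replications in total. Denote the infimum by $\mathrm{PFR}^*(n)$.

We also use a stronger benchmark. Let $\mathrm{PFR}^\circ(n)$ be the infimum over policies that take at most $n$ replications of *each* solution. Clearly $\mathrm{PFR}^\circ(n)\le \mathrm{PFR}^*(n)$.

**Definition 2.** *Suppose a query $(S,o)$ of the noiseless run has answer $w$. Each $v\in S\setminus\{w\}$ gives a comparison with winner $w$, loser $v$ and gap $y(v)+o(v)-y(w)-o(w)$. The margin $\Delta_x(y)$ is the smallest gap among all comparisons involving $x$, and is infinite if there are none. Put*

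$$
H(y)=\max_{x\in\Theta}\frac{\sigma_x^2}{\Delta_x(y)^2},
\qquad F(m)=P(H(y)>m).
$$

Thus $H$ is the order of the budget needed for the single hardest comparison.

For a fixed run $r$, the cell $C_r=\{y:r(y)=r\}$ is an intersection of half-spaces, one for each comparison. In particular, it is convex.

The next assumption says that the prior density does not fall abruptly when one value is changed.

**Assumption 2.** *There are $\kappa>0$, $\eta\ge0$ and a measurable set $R$ with $P(y\in R)\ge1-\eta$ such that*

$$
f(y)\le 2\exp(\kappa^2t^2/\sigma_x^2)\,f(y+te_x) \tag{1}
$$

*for all $y\in R$, all solutions $x$ occurring in the queries of the noiseless run, and all $t\in\mathbb R$.*

**Lemma 1.** *Assumption 2 holds for every selection-based search in each of the following cases.*

*(a) $y(x)=\mu(x)+\rho Z_x$, where $\rho>0$, $\mu$ is any deterministic or random landscape, and the $Z_x$ are standard Laplace variables independent of each other and of $\mu$. Here $\eta=0$ and $\kappa=\max_x\sigma_x/\rho$.*

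*(b) $y$ is Gaussian with any mean and any nonsingular covariance. If $\rho_x^2$ is the conditional variance of $y(x)$ given all other values, then any $\eta\in(0,1)$ is admissible, with*

$$
\kappa^2=\left(\tfrac12+\ln\frac M\eta\right)\max_x\frac{\sigma_x^2}{\rho_x^2}.
$$

*Proof.* See Appendix A. □

Both cases permit trends and dependence among solutions. Case (b) includes the Gaussian Markov random fields used in discrete simulation optimization (Salemi et al., 2019).

## 4. Simulation budget allocation

Assumptions 1 and 2 are in force in this section. The letter $C$ denotes an absolute constant.

### 4.1. A lower bound for all policies

**Theorem 1.** *For every selection-based search and all $\kappa^2\le n\le m$,*

$$
F(m)\le\left(1+300\,(n/m)^{1/3}\right)\mathrm{PFR}^\circ(n)+\eta. \tag{2}
$$

*Proof.* See Appendix B. □

**Remark 1.** The factor in (2) approaches one, although a single tie can be guessed with probability one half. The reason is that a successful guess at a very small margin is accompanied by errors on a much larger set of landscapes that the data cannot distinguish from the true one.

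### 4.2. Sequential budget allocation procedure

Fix an initial sample size $n_0\ge1$ and a top level $L$. For $\ell=0,\dots,L$, put

$$
n_\ell=2^\ell n_0,\qquad u_\ell=\sqrt{\frac{2\ln(n_L/n_\ell)}{n_\ell}}.
$$

Let $\bar Y_\ell(x)$ be the mean of the first $n_\ell$ replications of $x$. Starting from $I_{-1}(x)=\mathbb R$, define

$$
I_\ell(x)=I_{\ell-1}(x)\cap[\bar Y_\ell(x)-\sigma_xu_\ell,\ \bar Y_\ell(x)+\sigma_xu_\ell]. \tag{3}
$$

If this intersection is empty, let $I_\ell(x)$ instead consist of the point of $I_{\ell-1}(x)$ nearest to $\bar Y_\ell(x)$.

The intervals are nonempty and nested, and $I_\ell(x)$ has width at most $2\sigma_xu_\ell$. Since $u_L=0$, the last interval is a single point, denoted by $\tilde y(x)$. This point is defined through replications that may never be taken. Algorithm 1, which we call run-level budget allocation (RBA), takes only those it needs.

---

**Algorithm 1:** Run-level budget allocation

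**Require:** initial sample size $n_0$; top level $L$; reserve $Q\le\infty$.

All replications are kept throughout the run. For each query $(S,o)$:

1. Take $n_0$ replications of each new solution in $S$, and give it level $0$.
2. Shift the current interval of each $x\in S$ by $o(x)$. Call $x$ a *contender* if its shifted interval does not lie strictly above that of another member of $S$.
3. If there is one contender, return it. Otherwise, let $x$ be a contender with the widest interval, and let $\ell$ be its level.
4. If $\ell<L$ and $Q\ge n_\ell$, take $n_\ell$ further replications of $x$, raise its level by one, subtract $n_\ell$ from $Q$, and go to Step 2.
5. Otherwise, return the member of $S$ with the smallest sample mean plus offset.

---

For a total budget $n$, the policy RBA($n$) uses an integer $1\le n_0\le n/(2M)$, the largest $L$ with $n_L\le n$, and $Q=n/2$. It never exceeds the budget. Our guarantees require

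$$
n_0\ge512\kappa^2. \tag{4}
$$

The choice $n_0=\lfloor n/(2M)\rfloor$ needs no knowledge of the prior. It satisfies (4) whenever $n\ge2M\lceil512\kappa^2\rceil$.

**Lemma 2.** *The following statements do not require Assumption 2.*

*(a) The errors $\xi_x=\tilde y(x)-y(x)$ are independent of each other and of $y$. For $s\ge0$,*

$$
P(|\xi_x|>\sigma_xs)\le\sum_{\ell=0}^L\frac{n_\ell}{n_L}e^{-n_\ell s^2/2}. \tag{5}
$$

*(b) If $Q=\infty$, then almost surely Algorithm 1 produces the run $r(\tilde y)$, and it raises $x$ from level $\ell$ only if $\Delta_x(\tilde y)\le4\sigma_xu_\ell$.*

*Proof.* See Appendix C. □

### 4.3. Near-optimality of the procedure

Lemma 2 bounds the cost and the error probability by sums over solutions. The next lemma controls such sums by the hardest comparison alone.

**Lemma 3.** *Let $c:(0,\infty]\to[0,\infty)$ be measurable, with $c(\infty)=0$ and*

$$
\Lambda=\int_0^\infty c(s)e^{\kappa^2s^2}\,ds<\infty.
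$$

*For every $m>0$,*

$$
E\left[\mathbf 1\{y\in R,\ H(y)\le m\}\sum_x c\left(\frac{\Delta_x(y)}{\sigma_x}\right)\right]\le4\Lambda\sqrt m\,F(m). \tag{6}
$$

*Proof.* See Appendix D. □

The proof starts from a landscape with no near tie and moves one value until a near tie appears. The resulting landscape identifies the moved solution up to two possibilities. This is why the number of solutions does not appear in (6).

**Theorem 2.** *Under (4), for every selection-based search and every $m>0$,*

$$
\mathrm{PFR}_{\mathrm{RBA}(n)}\le\left(1+1400\sqrt{m/n}\right)F(m)+\eta. \tag{7}
$$

*Proof.* See Appendix E. □

Taking $m=n$ in the two theorems gives, under (4),

$$
\frac{F(n)-\eta}{301}\le\mathrm{PFR}^\circ(n)\le\mathrm{PFR}^*(n)\le\mathrm{PFR}_{\mathrm{RBA}(n)}\le1401F(n)+\eta. \tag{8}
$$

Choosing $m$ between two budgets gives the main result.

**Theorem 3.** *Under Assumptions 1 and 2 and condition (4), for every selection-based search and every $1\le K\le n/\kappa^2$,*

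$$
\mathrm{PFR}_{\mathrm{RBA}(n)}\le\left(1+CK^{-1/5}\right)\left(\mathrm{PFR}^\circ(n/K)+2\eta\right). \tag{9}
$$

*Proof.* Put $z=K^{-1/5}$ and $m=nz^2$. Theorem 2 bounds the left side by $(1+1400z)F(m)+\eta$. Since $(n/K)/m=z^3$, Theorem 1 gives $F(m)\le(1+300z)\mathrm{PFR}^\circ(n/K)+\eta$. Combine these bounds and use $z\le1$. □

**Remark 2.** For $\eta=0$ and $K=1$, RBA is within an absolute factor of a benchmark that may use $n|\Theta|$ replications. A constant enlargement of the budget brings this factor arbitrarily close to one. Under the stated conditions, knowledge of the prior, look-ahead, backtracking and further tailoring to the search therefore have limited value, however long the run is.

**Remark 3.** RBA does not use future queries, and a search stopped early still satisfies Assumption 2. Hence one execution satisfies (9) for every initial segment of the run, even if the benchmark is optimized separately for that segment.

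The same policy is also near-optimal when replications have a price instead of a cap. Let $B$ denote the number of replications actually used.

**Corollary 1.** *Under (4), every almost surely terminating policy $\Pi$ satisfies*

$$
\mathrm{PFR}_{\mathrm{RBA}(n)}+\frac{E[B_{\mathrm{RBA}(n)}]}n
\le\frac{Mn_0}n+C\left(\mathrm{PFR}_\Pi+\frac{E[B_\Pi]}n+\eta\right).
$$

*Proof.* See Appendix E. □

## 5. Results for tabu search

We now consider $T$ iterations of TS under Assumption 1. Put $M=kT+1$ and $\sigma=\max_x\sigma_x$.

**Assumption 3.** *The neighborhood relation is symmetric, and every solution has at most $k$ neighbors. The conditional density of each $y(x)$ given all other values is at most $\varphi$.*

In Lemma 1, one can take $\varphi=1/(2\rho)$ in case (a) and $\varphi=1/(\sqrt{2\pi}\min_x\rho_x)$ in case (b). Revisits are not restricted.

**Lemma 4.** *Under Assumption 3, $E\,\#\{x:\Delta_x(y)\le t\}\le4\varphi k^2Mt$ for every $t>0$.*

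*Proof.* See Appendix F. □

### 5.1. The value of allocating budget among iterations

Say that a policy has a *constant iteration budget* $b\ge1$ if, in each iteration, it takes at most $b$ replications from the current solution, its neighbors and the best-known solution, and then commits to the move. Equal allocation and the sequential TSOCBA procedure are of this kind.

**Proposition 1.**

*(a) Under Assumptions 2 and 3 and condition (4),*

$$
\mathrm{PFR}_{\mathrm{RBA}(n)}\le\frac{C\varphi\sigma k^2(kT+1)}{\sqrt n}+\eta.
$$

*(b) Let $k\ge3$, and let the neighborhood graph be a rooted tree of depth $T$ in which every vertex of smaller depth has $k-1$ children. TS starts at the root, and the previously visited solution is tabu. Let the values be independent standard Laplace variables, and let $\sigma_x=1$. There is $c_k>0$, depending only on $k$, such that $\mathrm{PFR}\le1/2$ requires*

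- *$n\ge c_kT^2$ for every policy with total budget $n\ge1$;*
- *$bT\ge c_kT^3$ for every policy with constant iteration budget $b$.*

*Proof.* See Appendix G. □

Part (a) applies to the example with $\kappa=1$, $\eta=0$ and $\varphi=1/2$. For fixed $k$, the optimal budget there is thus $\Theta(T^2)$. Holding the iteration budget constant loses a factor of at least order $T$, however well that budget is divided among the solutions.

### 5.2. Budgets proportional to the number of iterations

With a budget proportional to $T$, a long run cannot in general be reproduced. RBA without a cap still has a guarantee in this regime.

**Proposition 2.** *Under Assumption 3, run Algorithm 1 with $n_0=1$, $Q=\infty$ and $N=2^L$. Almost surely, the result is the noiseless TS run on $y+\xi$, where the errors $\xi_x$ are independent of each other and of $y$. Moreover,*

$$
E|\xi_x|\le\frac{4.3\,\sigma_x}{\sqrt N},
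\qquad
E[B]\le(kT+1)\left(1+80\varphi\sigma k^2\sqrt N\right).
$$

*Proof.* See Appendix G. □

Storing an equal-size sample mean for each solution attains this order of accuracy with $N$ replications per solution. For fixed $k$, $\varphi$ and $\sigma$, RBA uses order $\sqrt N$ replications per iteration on average, uniformly in $T$. A mean iteration budget $b$ therefore gives errors of order $1/b$, compared with $1/\sqrt b$ for stored sample means.

### 5.3. Discussion

PFR extends the correct-move criterion to the entire run. A correct run returns the same solution as the noiseless search, but a false run may also return a good solution. Our lower bounds consequently do not apply to final solution quality alone.

The guarantees are averages over a prior. They do not hold for every fixed landscape, on which many equally hard comparisons may occur. Condition (4) becomes more demanding as the random component of the landscape shrinks.

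The constants have not been optimized and are large. The theorems determine the dependence on the search, the prior and the budget, but they do not predict which policy will perform best on a small instance. No numerical experiments are reported.

## 6. Conclusions

For normal noise with known variances, a regular prior and a budget satisfying (4), the cost of reproducing a selection-based search is governed by its hardest comparison. One sequential policy attains the optimal failure probability up to an absolute factor, with a controllable additive error for Gaussian priors. This settles both levels of the TS allocation problem to that accuracy, and shows that the allocation among iterations can change the order of the required budget.

Unknown variances and common random numbers are natural next cases. It also remains open to obtain a comparable theorem when only the quality of the final solution is counted.

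## References

Atsidakou, A., Katariya, S., Sanghavi, S., Kveton, B., 2022. Bayesian fixed-budget best-arm identification. arXiv:2211.08572.

Audibert, J.Y., Bubeck, S., 2009. Minimax policies for adversarial and stochastic bandits, in: Conference on Learning Theory.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., Jun, K.S., 2026. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.

Ball, R.C., Branke, J., Meisel, S., 2018. Optimal sampling for simulated annealing under noise. INFORMS Journal on Computing 30, 200–215.

Beier, R., Vöcking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing 35, 855–881.

de Bruin, P., Elderhorst, B., van den Akker, M., Hoogeveen, H., 2026. Simulation strategies for an efficient local search to solve stochastic scheduling problems. arXiv:2605.23675.

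Carpentier, A., Locatelli, A., 2016. Tight (lower) bounds for the fixed budget best arm identification bandit problem, in: Conference on Learning Theory.

Chen, C.H., Lin, J., Yücesan, E., Chick, S.E., 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. Discrete Event Dynamic Systems 10, 251–270.

Darling, D.A., Robbins, H., 1967. Confidence sequences for mean, variance, and median. Proceedings of the National Academy of Sciences 58, 66–68.

Degenne, R., 2023. On the existence of a complexity in fixed budget bandit identification, in: Conference on Learning Theory.

Even-Dar, E., Mannor, S., Mansour, Y., 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research 7, 1079–1105.

Frazier, P.I., Powell, W.B., Dayanik, S., 2008. A knowledge-gradient policy for sequential information collection. SIAM Journal on Control and Optimization 47, 2410–2439.

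Glover, F., 1986. Future paths for integer programming and links to artificial intelligence. Computers & Operations Research 13, 533–549.

Glynn, P., Juneja, S., 2004. A large deviations perspective on ordinal optimization, in: Winter Simulation Conference, pp. 577–585.

Goldberger, M., 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

He, D., Lee, L.H., Chen, C.H., Fu, M.C., Wasserkrug, S., 2010. Simulation optimization using the cross-entropy method with optimal computing budget allocation. ACM Transactions on Modeling and Computer Simulation 20, 1–22.

Komiyama, J., Ariu, K., Kato, M., Qin, C., 2024. Rate-optimal Bayesian simple regret in best arm identification. Mathematics of Operations Research 49, 1629–1646.

Lai, T.L., 1988. Nearly optimal sequential tests of composite hypotheses. Annals of Statistics 16, 856–886.

Nguyen, T., Shameli, A., Abbasi-Yadkori, Y., Rao, A., Kveton, B., 2020. Sample efficient graph-based optimization with noisy observations. arXiv:2006.02672.

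Peng, Y., Chong, E.K., Chen, C.H., Fu, M.C., 2018. Ranking and selection as stochastic control. IEEE Transactions on Automatic Control 63, 2359–2373.

Salemi, P.L., Song, E., Nelson, B.L., Staum, J., 2019. Gaussian Markov random fields for discrete optimization via simulation: Framework and algorithms. Operations Research 67, 250–266.

Schmidt, C., Branke, J., Chick, S.E., 2006. Integrating techniques from statistical ranking into evolutionary algorithms, in: Workshops on Applications of Evolutionary Computation, pp. 752–763.

Spielman, D.A., Teng, S.H., 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 385–463.

Yu, C., Lahrichi, N., Matta, A., 2023. Optimal budget allocation policy for tabu search in stochastic simulation optimization. Computers & Operations Research 150, 106046.

Zhang, S., Xu, J., Lee, L.H., Chew, E.P., Wong, W.P., Chen, C.H., 2016. Optimal computing budget allocation for particle swarm optimization in stochastic optimization. IEEE Transactions on Evolutionary Computation 21, 206–219.

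## Appendix A. Proof of Lemma 1

We use the standard normal bound $P(|Z|>s)\le e^{-s^2/2}$, $s\ge0$, here and in Appendix C.

(a) Given $\mu$, changing one coordinate by $t$ changes the density by a factor of at most $e^{|t|/\rho}$. Averaging over $\mu$ preserves this inequality. Since $|t|/\rho\le1/4+t^2/\rho^2$, inequality (1) holds everywhere.

(b) Write $y_{-x}$ for the coordinates other than $x$, and put

$$
Z_x=\frac{y(x)-E[y(x)\mid y_{-x}]}{\rho_x}.
$$

This variable is standard normal and independent of $y_{-x}$. Whether $x$ occurs in the run depends only on $y_{-x}$, because the answers before its first occurrence do not involve $y(x)$.

Let $z^2=2\ln(M/\eta)$, and let $R$ be the set on which $|Z_x|\le z$ for every occurring solution. Then

$$
P(y\notin R)\le\sum_xP(x\text{ occurs})\,e^{-z^2/2}\le\eta.
$$

For $y\in R$ and an occurring $x$,

$$
\ln\frac{f(y)}{f(y+te_x)}=\frac{Z_xt}{\rho_x}+\frac{t^2}{2\rho_x^2}\le\frac12+\frac{(1+z^2)t^2}{2\rho_x^2}.
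$$

Since $e^{1/2}<2$, this gives (1). □

## Appendix B. Proof of Theorem 1

Fix a policy that takes at most $n$ replications of each solution. Put

$$
a_x=\sigma_x/\sqrt m,\qquad q=(m/n)^{1/3},\qquad J=\lfloor q\rfloor\ge q/2.
$$

Let $D=\{y\in R:H(y)>m\}$, so that $P(D)\ge F(m)-\eta$.

For $y\in D$, some solution $x$ takes part in a comparison with gap less than $a_x$. Choose one such solution and comparison by a fixed rule. Set $d=1$ if $x$ wins that comparison and $d=-1$ otherwise. This partitions $D$ into sets $D_{x,d}$, and

$$
y+da_xe_x\notin C_{r(y)}\qquad\text{for }y\in D_{x,d}. \tag{B.1}
$$

**Change of measure.** Fix $y\in D_{x,d}$. Let $N_x$ be the number of replications of $x$, and put

$$
W=\sum_{j=1}^{N_x}(Y_j(x)-y(x)).
$$

Under $P_y$, this is a martingale sum with a bounded number of terms. Hence $E_yW^2=\sigma_x^2E_yN_x\le\sigma_x^2n$. The event $\Gamma_y=\{W^2\le2q\sigma_x^2n\}$ therefore has probability at least $1-1/(2q)$.

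For $i=1,\dots,J$, put $t=ida_x$ and $y'=y+te_x$. Then $|t|\le\sigma_x/\sqrt{qn}$. On $\Gamma_y$, the likelihood ratio of the observed history satisfies

$$
\ln\frac{dP_y}{dP_{y'}}=-\frac{tW}{\sigma_x^2}+\frac{N_xt^2}{2\sigma_x^2}\le\sqrt2+\frac12.
$$

By (1) and $n\ge\kappa^2$, we also have $f(y)\le2e\,f(y')$. Since $2e^{\sqrt2+3/2}<37$,

$$
f(y)P_y(\Gamma_y,\ \hat r=r(y))\le37f(y')P_{y'}(\hat r=r(y)).
$$

Integrate over $D_{x,d}$, translate the integration variable, and sum over $x,d,i$. This gives

$$
J\,P(y\in D,\ \Gamma_y,\ \hat r=r(y))\le37\int f(y')\sum_r\nu(y',r)P_{y'}(\hat r=r)\,dy', \tag{B.2}
$$

where $\nu(y',r)$ counts the triples $(x,d,i)$ for which $y'-ida_xe_x\in D_{x,d}\cap C_r$.

**Counting.** We claim that

$$
\nu(y',r)\le2\cdot\mathbf 1\{r\ne r(y')\}. \tag{B.3}
$$

Take a counted triple and put $y=y'-ida_xe_x$. The point in (B.1) lies on the segment from $y$ to $y'$. Convexity of $C_r$ therefore implies $y'\notin C_r$.

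Consider the first query at which $r$ and $r(y')$ have different answers, say $w$ and $w'$. These two solutions are determined by $(y',r)$. Their order differs under $y$ and $y'$, although only the value of $x$ has changed. Hence $(x,d)$ is either $(w,1)$ or $(w',-1)$.

For fixed $(x,d)$, the integers $j$ with $y'-jda_xe_x\in C_r$ are consecutive, by convexity. By (B.1), $i$ belongs to this set and $i-1$ does not. Thus $i$ is unique, which proves (B.3).

**Conclusion.** The right side of (B.2) is at most $74\,\mathrm{PFR}$. Consequently,

$$
P(D)\le\frac{P(D)}{2q}+\mathrm{PFR}+\frac{148}{q}\mathrm{PFR}.
$$

As $q\ge1$, we obtain

$$
P(D)\le(1+1/q)(1+148/q)\,\mathrm{PFR}\le(1+300/q)\,\mathrm{PFR}.
$$

Taking the infimum over policies proves (2). □

## Appendix C. Proof of Lemma 2

(a) Adding a constant to all replications of $x$ translates all its intervals by that constant. Hence $\xi_x$ is a function of the noise at $x$ alone, which proves independence.

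The left endpoint of $I_\ell(x)$ is at most the larger of the previous left endpoint and $\bar Y_\ell(x)-\sigma_xu_\ell$. This also holds when the intersection in (3) is empty. By induction and the symmetric statement for right endpoints,

$$
\min_\ell\left(\bar Y_\ell(x)+\sigma_xu_\ell\right)\le\tilde y(x)\le\max_\ell\left(\bar Y_\ell(x)-\sigma_xu_\ell\right).
$$

Thus $|\xi_x|>\sigma_xs$ implies $|\bar Y_\ell(x)-y(x)|>\sigma_x(u_\ell+s)$ for some $\ell$. For each $\ell$, this event has probability at most

$$
e^{-n_\ell(u_\ell+s)^2/2}\le\frac{n_\ell}{n_L}e^{-n_\ell s^2/2}.
$$

A union bound gives (5).

(b) By (a), $\tilde y$ has a density, so almost surely no query has a tie under $\tilde y$. The correct answer $w$ under $\tilde y$ is always a contender, because the interval of every $x$ contains $\tilde y(x)$.

The shifted intervals of any two contenders intersect. If there are at least two contenders, the widest interval therefore has positive width, and its level is below $L$. Step 5 is never reached when $Q=\infty$, and the query ends with answer $w$. By induction, the run is $r(\tilde y)$.

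Suppose that $x$ is raised from level $\ell$. Let $v=w$ if $x\ne w$, and let $v$ be another contender otherwise. The solutions $x$ and $v$ form a comparison of $r(\tilde y)$. Their shifted intervals intersect, and that of $x$ is at least as wide. The gap is therefore at most twice the width of $I_\ell(x)$, which is at most $4\sigma_xu_\ell$. □

## Appendix D. Proof of Lemma 3

Put $a_x=\sigma_x/\sqrt m$. Call a comparison between $w$ and $v$ *tight* if its gap is less than $\max(a_w,a_v)$. Then $H(y)>m$ exactly when the run has a tight comparison.

Let $V_{x,1}$ be the set of landscapes with at least one tight comparison in which $x$ is the winner of every tight comparison. Define $V_{x,-1}$ in the same way, with $x$ the loser. Any one tight comparison leaves only two possibilities for $(x,d)$. Hence

$$
\sum_{x,d}P(V_{x,d})\le2F(m). \tag{D.1}
$$

Let $G_{x,d}$ be the set of $y\in R$ such that $H(y)\le m$ and the margin $\Delta_x(y)$ is attained by a comparison that $x$ wins ($d=1$) or loses ($d=-1$). On this set, $a_x\le\Delta_x(y)<\infty$. For $0<h<a_x$, put

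$$
y^h=y+d(\Delta_x(y)-h)e_x.
$$

The gaps of the comparisons in which $x$ has the role specified by $d$ decrease, and the smallest becomes $h$. Those in which it has the opposite role increase, and all other gaps are unchanged. Therefore $r(y^h)=r(y)$ and $y^h\in V_{x,d}$. By (1),

$$
f(y)\le2\exp\left(\kappa^2\Delta_x(y)^2/\sigma_x^2\right)f(y^h). \tag{D.2}
$$

Now fix $y_{-x}$ and a run $r$ for which the corresponding line meets $G_{x,d}\cap C_r$. The values of $y(x)$ that give run $r$ form an interval. Let $\beta$ be its endpoint in direction $d$. On $G_{x,d}\cap C_r$,

$$
y(x)=\beta-d\Delta_x(y),\qquad y^h(x)=\beta-dh.
$$

In particular, $y^h$ does not depend on $y(x)$. Average (D.2) over $h\in(0,a_x)$, multiply by $c(\Delta_x/\sigma_x)$, and integrate over $y(x)$ using the substitution $\Delta_x=\sigma_xs$. We obtain

$$
\int\mathbf 1_{G_{x,d}\cap C_r}\,c(\Delta_x/\sigma_x)f(y)\,dy(x)
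\le\frac{2\sigma_x\Lambda}{a_x}\int\mathbf 1_{V_{x,d}\cap C_r}\,f(y)\,dy(x).
$$

Sum over $r$ and integrate over $y_{-x}$. Since $\sigma_x/a_x=\sqrt m$,

$$
E\left[\mathbf 1_{G_{x,d}}\,c(\Delta_x/\sigma_x)\right]\le2\Lambda\sqrt m\,P(V_{x,d}).
$$

Summing over $x,d$ and applying (D.1) proves (6). □

## Appendix E. Proofs of Theorem 2 and Corollary 1

**A bound for each landscape.** We may disregard the null events on which $y$ or $\tilde y$ has a tie. Given $y$, let $A$ be the event that $|\xi_x|\le\Delta_x(y)/4$ for all $x$.

On $A$, replacing $y$ by $\tilde y$ changes each gap of $r(y)$ by at most half its value. Hence $r(\tilde y)=r(y)$ and $\Delta_x(\tilde y)\ge\Delta_x(y)/2$. By Lemma 2(b), the procedure with $Q=\infty$ then spends at most

$$
U(y)=\sum_x\sum_{\ell<L}n_\ell\,\mathbf 1\{\Delta_x(y)\le8\sigma_xu_\ell\}
$$

replications in Step 4. If also $U(y)\le n/2$, the reserve of RBA($n$) suffices, and the run is correct. Using (5) and $n_L\le n$, we get

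$$
P_y(\hat r\ne r(y))\le P_y(A^c)+\frac{2U(y)}n\le\sum_xc\left(\frac{\Delta_x(y)}{\sigma_x}\right), \tag{E.1}
$$

where

$$
c(s)=\sum_{\ell=0}^L\frac{n_\ell}{n_L}\left(e^{-n_\ell s^2/32}+2\cdot\mathbf 1\{s\le8u_\ell\}\right).
$$

**The integral.** Condition (4) gives $\kappa^2\le n_\ell/512$ for every $\ell$. Therefore

$$
\int_0^\infty e^{-n_\ell s^2/32+\kappa^2s^2}\,ds\le\frac12\sqrt{\frac{512\pi}{15n_\ell}}\le\frac{5.2}{\sqrt{n_\ell}}
$$

and

$$
2\int_0^{8u_\ell}e^{\kappa^2s^2}\,ds\le16u_\ell\,e^{64\kappa^2u_\ell^2}\le16u_\ell(n_L/n_\ell)^{1/4}.
$$

Set $i=L-\ell$. Since $n_L>n/2$,

$$
\Lambda\le\frac1{\sqrt{n_L}}\sum_{i\ge0}\left(5.2\cdot2^{-i/2}+16\sqrt{2i\ln2}\;2^{-i/4}\right)\le\frac{246}{\sqrt{n_L}}\le\frac{350}{\sqrt n}.
$$

**Averaging.** Let $g(y)$ be the smaller of $1$ and the right side of (E.1). Bound $g$ by $1$ when $y\notin R$ or $H(y)>m$, and apply Lemma 3 on the remaining set. This gives

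$$
\mathrm{PFR}_{\mathrm{RBA}(n)}\le E[g(y)]\le\eta+F(m)+1400\sqrt{m/n}\,F(m), \tag{E.2}
$$

which proves Theorem 2.

**Proof of Corollary 1.** Step 4 always uses at most $n/2$ replications. On $A$ it uses at most $U(y)$: this was shown above if $U(y)\le n/2$, and is immediate otherwise. By (E.1), its conditional expected cost is thus at most $ng(y)/2$. Inequality (E.2) with $m=n$ now yields

$$
\mathrm{PFR}_{\mathrm{RBA}(n)}+\frac{E[B_{\mathrm{RBA}(n)}]}n\le\frac{Mn_0}n+\frac32\left(1401F(n)+\eta\right).
$$

Stop $\Pi$ before it exceeds $n$ replications, and report an arbitrary run in that case. By Markov's inequality, this increases its PFR by at most $E[B_\Pi]/n$. Theorem 1 with $m=n$ gives

$$
F(n)\le301\left(\mathrm{PFR}_\Pi+E[B_\Pi]/n\right)+\eta.
$$

The corollary follows from the last two displays. □

## Appendix F. Proof of Lemma 4

List the solutions as $z_1,z_2,\dots$ in order of first occurrence in the noiseless run, starting with the initial solution and using a fixed order within each query. There are at most $M$ of them. The existence and identity of $z_i$ are determined by the earlier values. Conditional on these values, $y(z_i)$ has density at most $\varphi$.

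The *partners* of $z_i$ are the best earlier solution and all earlier solutions that lie in a common neighborhood with $z_i$. By symmetry, there are at most $1+k(k-1)\le k^2$ partners. Call $z_i$ and a partner a *close pair* if their values differ by at most $t$. The expected number of close pairs is at most $2t\varphi k^2M$.

It remains to show that every solution with margin at most $t$ belongs to a close pair. For a comparison in the second query of an iteration this is immediate, because both solutions lie in one neighborhood.

Consider a comparison with gap at most $t$ in the first query of an iteration. By induction over the iterations, its winner $w$ is the best of all solutions listed up to and including that query. Let $Z$ be the set of these listed solutions with values in $[y(w),y(w)+t]$. It contains both members of the comparison.

From the listing of the first member of $Z$ until that query ends, the best listed solution belongs to $Z$. Every later member of $Z$ therefore forms a close pair with the best earlier solution. For the second member, that partner is the first member. Hence all members of $Z$ belong to close pairs.

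Each pair contains two solutions, which gives the stated bound. □

## Appendix G. Proofs of Propositions 1 and 2

**Proposition 1(a).** Lemma 4 gives $F(n)\le4\varphi\sigma k^2M/\sqrt n$. Insert this into (8).

**Proposition 1(b).** Here $\kappa=1$ and $\eta=0$. The noiseless search always moves to the best child, since the parent is tabu and cannot improve on the best-known solution. The gap $D_t$ between the two best children at iteration $t$ is the gap of a comparison in the run. The children are new at each iteration, so the $D_t$ are independent and identically distributed.

There is $\gamma>0$, depending only on $k$, such that

$$
P(D_t<s)\ge\gamma s,\qquad 0<s\le1. \tag{G.1}
$$

To see this, require the first child's value to lie in $[-2,-1]$, the second to exceed it by less than $s$, and the others to be positive. The Laplace density is bounded below on $[-2,0]$.

Thus $F(m)\ge1-\exp(-\gamma T/\sqrt m)$ for $m\ge1$. If a policy with budget $n$ has $\mathrm{PFR}\le1/2$, Theorem 1 with $m=10^9n$ gives $F(m)\le0.65$. Hence $n$ is at least a constant multiple of $\gamma^2T^2$.

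Now take a policy with constant iteration budget $b$. Condition on its history before iteration $t$, on the values of the previously occurring solutions, and on the correctness of its earlier moves. The current children have not been simulated, and their values are still independent standard Laplace variables. Observations of other solutions carry no information about them.

Apply Theorem 1, with $n=m=b$, to the single query consisting of these children. By (G.1), the conditional probability of a wrong move is at least $\gamma/(301\sqrt b)$. Therefore

$$
1-\mathrm{PFR}\le\exp\left(-\frac{\gamma T}{301\sqrt b}\right).
$$

If $\mathrm{PFR}\le1/2$, then $b$ is at least a constant multiple of $\gamma^2T^2$. □

**Proposition 2.** The statements about the run and about independence are given by Lemma 2. Integrating (5) over $s$ gives

$$
E|\xi_x|\le\sigma_x\sqrt{\frac{\pi}{2N}}\sum_{i\ge0}2^{-i/2}\le\frac{4.3\,\sigma_x}{\sqrt N}.
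$$

Since $\xi$ is independent of $y$, the conditional density of $\tilde y(x)$ given $\xi$ and $y_{-x}$ is at most $\varphi$. The same bound then holds given only $\tilde y_{-x}$, so Lemma 4 applies to $\tilde y$. By Lemma 2(b),

$$
E[B]\le M+\sum_{\ell<L}n_\ell\cdot16\varphi\sigma k^2Mu_\ell
\le M+16\varphi\sigma k^2M\sqrt N\sum_{i\ge1}2^{-i/2}\sqrt{2i\ln2}.
$$

The last series is less than $5$, which proves the bound. □
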